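# A Global Algorithm for Gain-Bounded Optimization over the Disk Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Write $A_N$ for the $\mathbb C^N$-valued functions that are analytic in the unit disk $D$ and continuous on $\overline D$, and $RA_N$ for those with real Taylor coefficients. We consider the worst-case design problem

$$OPT^\infty_R\qquad \begin{array}{l}\text{For continuous }\Gamma:\partial D\times\mathbb C^N\to\mathbb R,\ \mathcal E=A_N\text{ or }RA_N,\text{ and }R>0,\text{ find}\\ \gamma^*=\inf\{\max_\theta\Gamma(e^{i\theta},f(e^{i\theta})):\ f\in\mathcal E,\ \|f\|_\infty\le R\}.\end{array}$$

We give an algorithm that computes the global infimum $\gamma^*$, and a polynomial attaining it, to any prescribed accuracy. It needs only a routine for evaluating $\Gamma$ and a modulus of continuity. No convexity, plurisubharmonicity or smoothness is assumed, and a minimizer need not exist.

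The algorithm comes from a theorem about analytic disks. There is a *computable* function $d(N,\epsilon)$ such that the $\epsilon$-neighborhood of the boundary graph of any $f$ in the unit ball of $A_N$ contains the boundary graph of a polynomial of degree at most $d(N,\epsilon)$. This degree must grow at least exponentially in $1/\epsilon$. We obtain no practical bound on it or on the running time.

## 1 Introduction

Helton, Merino and Walker [HMW] pose the problem of minimizing $\sup_\theta\Gamma(e^{i\theta},f(e^{i\theta}))$ over analytic $f$ for a general performance function $\Gamma$. For $\Gamma$ smooth and strictly plurisubharmonic (p.s.h.) in its second variable, they give a Newton iteration that converges quadratically near a smooth nondegenerate solution of the optimality equations. That result is local, and one of their runs converges to a saddle point.

This article shows that, once the gain is bounded, the problem can be solved *globally*, to any accuracy, for every effectively given continuous $\Gamma$. The difficulty is in knowing when to stop. Searching through polynomials gives upper bounds that decrease to $\gamma^*$. To stop, one must prove that no design of enormously higher order does appreciably better.

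**Motivation.**

In frequency domain design, $f$ is the stable part of a system that the designer may choose, and the sublevel sets of $\Gamma$ are the specifications. If $\Gamma$ is p.s.h., the stopping problem is easy. The sub-mean value inequality shows that $f(rw)$ is almost as good as $f(w)$, with $r<1$ independent of $f$, and $f(rw)$ can be truncated.

This argument fails for lower bounds on gain, for magnitude fitting, and for forbidden regions of the kind used by Horowitz [Ho]. Sublevel sets may then have holes or several components. Rapid oscillation of $f$ can be what makes it feasible, and smoothing destroys the oscillation.

The global results known to us restrict the shape of the sublevel sets. Disks lead to Nehari's theorem [N]. Convex sets are treated in [HH] and [BB], simply connected sets for $N=1$ in [HM], and hypoconvex sets in [V] and [W]. We know of no earlier global algorithm for general $\Gamma$.

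The same difficulty occurs in several complex variables. Poletsky [P] describes the polynomial hull of a compact set by disks having *most* of their boundary near the set. Disks with *all* of their boundary near the set can cover strictly less, even for connected sets [Po]. So p.s.h. functions on $\mathbb C^N$ do not suffice to certify that such a disk does not exist.

Our certificate is a finitely sheeted Riemann domain with a p.s.h. function on it. Section 3 constructs a domain to which every attached disk lifts. Section 4 contains the main step: testing this property up to a computable degree forces functions of *any* degree to lift outside a sparse tree of intervals. Such a tree can be shortened to computable size. Section 5 assembles the algorithm.

Several tools are borrowed. Building a Riemann domain from disks, and using thin appendages to pass between them, follows Jöricke [Jö]; see also [LP]. Lemma 2 is a localized form of the Riemann–Hilbert deformation used in [FG] and [P]. Lemma 3 is Jones's solution of $\bar\partial$ [J]. The shortening of trees imitates the pumping argument for context-free grammars [BPS].

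**Notation.**

We use the Euclidean norm $|\cdot|$ and the supremum norm $\|\cdot\|$. Points of the upper half plane $H$ are $\zeta=x+iy$, and $e(\zeta)=e^{2\pi i\zeta}$. For an interval $I$ of length $|I|$, put $Q(I)=I\times[0,|I|]$. The letter $C$ denotes absolute constants.

A *Riemann domain* is a Hausdorff space $Y$, possibly disconnected, with a local homeomorphism $\pi:Y\to\mathbb C^N$. A *lift* of a map $f$ is a continuous $\hat f$ with $\pi\hat f=f$. Two lifts on a connected set coincide if they agree at one point. A *chart* is an open subset of $Y$ mapped homeomorphically onto a ball. For $a$ in a chart and $v$ small, $a+v$ is the point of that chart above $\pi(a)+v$.

## 2 Global solution of $OPT^\infty_R$

### 2.1 Main results

**Definition 1** *A function $p$ $\epsilon$-follows $f$ if for every $\theta$ there is a $\theta'$ with $|\theta-\theta'|\le\epsilon$ and $|p(e^{i\theta})-f(e^{i\theta'})|\le\epsilon$.*

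**Theorem 1** *There is an algorithm which, given $N$ and a rational $\epsilon\in(0,1)$, produces a finite list of polynomials with rational coefficients such that every $f\in RA_N$ with $\|f\|\le1$ is $\epsilon$-followed by a member of the list. The same holds for $A_N$, with coefficients in $\mathbb Q(i)$.*

The existence of a finite list is a simple compactness statement. The content of the theorem is that the list can be computed. We let $d(N,\epsilon)$ be the largest degree in the list for $A_N$. The proof occupies Sections 3–5.

**Theorem 2** *Let $R>0$ be rational. Suppose $\Gamma$ is continuous on $\partial D\times\{|z|\le R\}$ and is given by routines that supply a modulus of continuity and evaluate $\Gamma$ at rational $(\theta,z)$ to any accuracy. There is an algorithm which, for each rational $\delta>0$, returns a number within $\delta$ of $\gamma^*$ and a polynomial $p\in\mathcal E$ with*
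$$\|p\|\le R,\qquad \max_\theta\Gamma(e^{i\theta},p(e^{i\theta}))\le\gamma^*+\delta .$$

**Proof.** Scale so that $R=1$. Choose $\epsilon$ so that $\Gamma$ changes by at most $\delta/4$ when $\theta$ and $z$ change by at most $2\epsilon$. From the list in Theorem 1 keep the polynomials of norm at most $1+\epsilon$, and divide them by $1+\epsilon$. They are now admissible, and each admissible $f$ is $2\epsilon$-followed by one of them. Evaluate their performance to within $\delta/4$ and take the best. ■

If an $R$ is known for which $\Gamma(\cdot,z)>\max\Gamma(\cdot,0)$ whenever $|z|>R$, Theorem 2 solves the unconstrained problem as well. Matrix norms and maxima of competing performance functions are allowed, since only continuity is used.

**Corollary 1** *Let $K$ be any subset of the closed unit ball of $\mathbb C^N$, and let $f\in A_N$ satisfy $f(\partial D)\subset K$. There is a polynomial $p$ of degree at most $1+d(N,\epsilon/4)$ with $p(0)=f(0)$ and with all of $p(\partial D)$ within $\epsilon$ of $K$.*

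**Proof.** Write $f(w)=f(0)+2wg(w)$, and replace $g$ by a member of the list that $\epsilon/4$-follows it. ■

### 2.2 Two obstacles

Passing to weak limits changes the problem. Let $N=R=1$, and let $\Gamma$ be the distance to
$$\{|z|=1,\ \sin\theta\ge0\}\cup\{|z|=\tfrac12,\ \sin\theta\le0\}.$$
A covering map from $D$ onto the annulus $\frac12<|z|<1$ has $\Gamma=0$ almost everywhere. A continuous $f$ with performance below $\frac14$ would have $|f|=\frac34$ somewhere, which is a contradiction. Thus the value over $H^\infty$ is $0$, while $\gamma^*\ge\frac14$.

Also, very high degrees can be necessary.

**Proposition 1** *There is a $c>0$ such that, for all small $\epsilon$, some $f\in RA_1$ with $\|f\|\le1$ is $\epsilon$-followed by no polynomial of degree less than $e^{c/\epsilon}$.*

**Proof.** Take $f(w)=-10\epsilon\log(1-tw)$, with $t<1$ chosen so that $f(1)=\frac12$. Suppose $p$ $\epsilon$-follows $f$. Then $|\Im p|\le C\epsilon$ on $\partial D$ and $|p(-1)|\le C\epsilon$.

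The function $\Im p$ has opposite signs at $\theta=\pm1$, so it vanishes at some $|\theta|<1$. For the corresponding $\theta'$ we have $|\arg(1-te^{i\theta'})|\le\frac1{10}$. This forces $|1-te^{i\theta'}|\le2(1-t)$, so $\Re p(e^{i\theta})\ge\frac12-C\epsilon$. Conjugation has norm at most $C\log(n+2)$ on trigonometric polynomials of degree $n$. Hence $\frac14\le C\epsilon\log(2+\deg p)$. ■

## 3 A Riemann domain to which all disks lift

In this section $\Omega\subset\mathbb C^N$ is a nonempty finite union of open balls.

### 3.1 Realizable paths

Let $\gamma:[0,1]\to\mathbb C^N$ be a path and $I\subsetneq\partial D$ a closed arc. A *run* of $\gamma$ on $I$ is a map $\gamma\circ\tau$, where $\tau:I\to[0,1]$ is continuous and sends the endpoints of $I$ into $\{0,1\}$. The map $\tau$ need not be monotone. An *$\epsilon$-correction on $I$* is an $h\in A_N$ with $|h|<\epsilon$ on $\partial D\setminus\operatorname{int}I$.

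**Definition 2** *The margin $r(\gamma)$ is the supremum of the $r\ge0$ with the following property: for every run $\sigma$ of $\gamma$ on any arc $I$, and every $\epsilon>0$, some $\epsilon$-correction $h$ satisfies $\operatorname{dist}(\sigma+h,\mathbb C^N\setminus\Omega)\ge r$ on $I$. The path is realizable if $r(\gamma)>0$.*

A realizable path has its ends in $\Omega$, and paths in $\Omega$ are realizable. Directly from the definition,
$$|r(\gamma)-r(\gamma')|\le\|\gamma-\gamma'\|,\qquad r(\gamma\circ\tau)\ge r(\gamma)\tag{1}$$
for every continuous $\tau:[0,1]\to[0,1]$ mapping $\{0,1\}$ into itself. So the margin is unaffected by reparametrization, pauses and reversal.

Corrections can be added. To prove $r(\gamma)\ge r$, it is therefore enough to correct each run of $\gamma$ so that it is arbitrarily close to a run of some path of margin at least $r$. We write $\alpha\beta$ for concatenation and $\alpha^{-1}$ for reversal.

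**Lemma 1** *We have $r(\alpha\gamma)\ge\min(r(\alpha),r(\gamma))$ and $r(\alpha\gamma)\ge r(\alpha\beta\beta^{-1}\gamma)$.*

**Proof.** After a small perturbation of $\tau$, a run of $\alpha\gamma$ meets the junction at finitely many parameter values. These divide $I$ into arcs carrying runs of $\alpha$ or of $\gamma$. Adding their corrections proves the first inequality.

For the second, perturb again so that the run pauses on a short arc $I'$ each time it crosses the junction. Given $\delta>0$, there is a $q\in A_1$ with values within $\delta$ of $[0,1]$, with $|q|<\delta$ on $\partial D\setminus\operatorname{int}I'$, and with $q=1$ at a point of $I'$. To get one, compose a Riemann map onto a thin ellipse having axis $[0,1]$ with a suitable automorphism of $D$.

Approximate $\beta-\beta(0)$ on $[0,1]$ by a polynomial $P$ with $P(0)=0$, and then take $\delta$ small. Adding $P\circ q$ replaces the pause by an approximate passage along $\beta\beta^{-1}$. Do this at every crossing. ■

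**Lemma 2** *Let $g\in A_N$, and let $\sigma:I\to\overline D$ be continuous and equal to $1$ at both ends. For each $\epsilon>0$ there are a continuous $\sigma':I\to\partial D$, equal to $1$ at both ends, and an $\epsilon$-correction $h$ with $|g\circ\sigma+h-g\circ\sigma'|<\epsilon$ on $I$.*

**Proof.** Extend $\sigma$ by $1$ to $\partial D$. Let $\psi$ map $D$ conformally onto $(0,2\pi)\times(0,1)$, taking $I$ to the bottom side, and put $B=e^{in\psi}$. Then $|B|=1$ on $I$, $B=1$ at the ends of $I$, and $\Re B\ge-\frac12$ off $I$. For $t<1$ put
$$\sigma'=\frac{t\sigma+B}{1+t\bar\sigma B}.$$
This is unimodular on $I$ and equals $1$ at its ends. Off $I$ we have $|\sigma'-1|\le4(1-t)$. Fix $t$ close to $1$.

Regarded as a function of independent variables $(w,B)\in\partial D\times\overline D$, the difference $g(\sigma')-g(t\sigma)$ is continuous, analytic in $B$, and zero at $B=0$. It is thus a uniform limit of linear combinations of $w^jB^k$ with $j\in\mathbb Z$ and $k\ge1$. As $n\to\infty$, each Taylor coefficient of $e^{ikn\psi}$ tends to zero, so the distance from $w^je^{ikn\psi}$ to $A_1$ tends to zero. For large $n$, take $h\in A_N$ close to $g(\sigma')-g(t\sigma)$. ■

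### 3.2 Construction of the domain

We use Oka's theorem [O]: if $\delta_Y$ is the boundary distance of a connected Riemann domain over $\mathbb C^N$ and $-\log\delta_Y$ is p.s.h., then the domain is Stein. In particular it has a smooth strictly p.s.h. exhaustion function.

**Theorem 3** *There are a Stein Riemann domain $Y_\Omega$ and a lift $\iota:\Omega\to Y_\Omega$ of the identity such that:*

*i. Every path in $Y_\Omega$ with both ends in $\iota(\Omega)$ projects to a realizable path.*

*ii. If $g\in A_N$, every lift of $g|_{\partial D}$ extends to a lift of $g$ on $\overline D$.*

**Proof.** Call a path $\alpha$ a *stem* if $\alpha\alpha^{-1}$ is realizable. Call stems $\alpha,\alpha'$ with the same final point equivalent if $\alpha\alpha'^{-1}$ is realizable. By Lemma 1 this is an equivalence relation. Let $Y_\Omega$ be the set of classes, let $\pi[\alpha]$ be the final point, and let $\iota(z)$ be the class of the constant path at $z$.

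Let $B_\alpha$ be the open ball with center $\pi[\alpha]$ and radius $r(\alpha\alpha^{-1})$. For $z\in B_\alpha$ put $s_\alpha(z)=[\alpha\beta]$, where $\beta$ is any path in $B_\alpha$ from the center to $z$. By (1) this is well defined.

Suppose $\alpha\beta$ is equivalent to $\alpha'\beta'$, and $\alpha\beta\gamma$ is a stem. Concatenate $\alpha\beta\gamma(\alpha\beta\gamma)^{-1}$ with $\alpha\beta(\alpha'\beta')^{-1}$, and delete $(\alpha\beta)^{-1}\alpha\beta$ by Lemma 1. This shows that $\alpha\beta\gamma$ is equivalent to $\alpha'\beta'\gamma$. Hence two maps $s_\alpha,s_{\alpha'}$ that agree at one point agree on all of $B_\alpha\cap B_{\alpha'}$. Their images are therefore the charts of a Hausdorff Riemann domain.

By (1), a uniformly continuous family of stems defines a continuous map into $Y_\Omega$. In particular $\iota$ is continuous, and the initial segments of a stem $\alpha$ give a lift of $\alpha$ from $\iota(\alpha(0))$ to $[\alpha]$. So $Y_\Omega$ has finitely many components.

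We prove i in a uniform form: *for paths in a fixed compact set $X$, with fixed ends in $\iota(\Omega)$, the margins of the projections have a positive lower bound.* Cover $X$ by finitely many sets $s_{\alpha_j}(B_j')$, where $B_j'$ is the ball concentric with $B_{\alpha_j}$ of half the radius. Include the constant stems at the two ends. Write $\alpha_j(z)$ for $\alpha_j$ followed by the segment to $z$.

If $\gamma$ goes from $z$ to $z'$ in $B_j'$, then $\alpha_j(z)\gamma\,\alpha_j(z')^{-1}$ has margin at least the radius of $B_j'$, by (1). If the $j$th and $k$th charts meet, then $\alpha_j(z)\alpha_k(z)^{-1}$ is realizable for $z\in\overline{B_j'}\cap\overline{B_k'}$, and its margin is bounded below by compactness. The projection of any of our paths is obtained by concatenating paths of these two kinds and deleting pieces $\beta\beta^{-1}$. Lemma 1 gives the uniform bound.

To prove ii, let $\hat g$ be the boundary lift and let $\alpha$ represent $\hat g(1)$. Let $X$ be the union of $\hat g(\partial D)$ and the lift of $\alpha$. Take a loop $\beta$ in $\overline D$ based at $1$, and a run of $\alpha\,g(\beta)\,\alpha^{-1}$. After a small perturbation, this run follows $\alpha$ except on finitely many arcs, where it has the form $g\circ\sigma$ of Lemma 2. That lemma corrects the run to be arbitrarily close to the projection of a path in $X$.

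By the uniform form of i, the path $\alpha\,g(\beta)\,\alpha^{-1}$ is realizable. Thus $w\mapsto[\alpha\,g([1,w])]$ is a lift of $g$ on $\overline D$. It agrees with $\hat g$ at $1$, hence on $\partial D$.

Finally, let $a+wv$, $w\in\overline D$, be a disk in a chart. Suppose $-\log\delta_Y(a+wv)\le\Re P(w)$ on $\partial D$ for a polynomial $P$. For $|\xi|<1$, the disk $\pi(a)+wv+e^{-P(w)}\xi$ has a boundary lift depending continuously on $\xi$. By ii it lifts on $\overline D$. These lifts are continuous in $\xi$, because a lift on a compact set can be perturbed and lifts are unique. Their centers show that $\delta_Y(a)\ge|e^{-P(0)}|$. So $-\log\delta_Y$ is p.s.h., and Oka's theorem applies. ■

### 3.3 Finite models

From now on the balls forming $\Omega$ have rational centers and radii, and $K\subset\Omega$ is a finite union of closed rational balls.

Take rational open balls $B_j=B(z_j,r_j)$, $1\le j\le S$, and a reflexive symmetric relation $\sim$ on the indices. Require that $i\sim j\sim k$ and $B_i\cap B_j\cap B_k\ne\emptyset$ imply $i\sim k$. Gluing related balls along their intersections gives a Riemann domain $Y$. For polynomials $q_j$ in $\Re z,\Im z$ with rational coefficients, put
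$$u=4-\sum_j(r_j^2-|z-z_j|^2)^3q_j(z),\tag{2}$$
where the $j$th term is taken to be zero off the $j$th chart. Then $u$ is $C^2$ on $Y$ and $\{u\le3\}$ is compact.

**Definition 3** *These data, with a rational $\eta\in(0,1)$, form a model for $(K,\Omega)$ if:*

*i. The balls of $\Omega$ are among the $B_j$ and are related to one another. This defines $\iota:\Omega\to Y$.*

*ii. The function $u$ is p.s.h. on $\{u<3\}$, and $u\le0$ on $\iota(K)$. The closed $\eta$-neighborhood of $K$ lies in $\Omega$.*

*iii. Every $a$ with $u(a)\le3$ lies in one of the $S$ charts together with all $a+v$, $|v|\le\eta$, and $|u(a+v)-u(a)|\le\frac1{10}$ for these $v$.*

*The model is $n$-closed if, for every polynomial $p$ of degree at most $n$, each lift of $p|_{\partial D}$ with $u\le2$ extends to a lift on $\overline D$ with $u\le2$.*

The least index of a chart as in iii is the *label* of $a$. If $\hat f$ is a lift with $u\le3$ and $|g-f|\le\eta$, then $\hat f+(g-f)$ is a lift of $g$. If the domain is connected, it is the only lift of $g$ having the same label as $\hat f$ at a given point.

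**Proposition 2** *It is decidable whether given data form an $n$-closed model. Moreover, there is a model that is $n$-closed for every $n$ and in which all paths with ends in $\iota(\Omega)$ project to realizable paths.*

**Proof.** Conditions i–iii are first-order statements about real numbers, so they are decidable by Tarski's theorem [T]. Polynomials of degree at most $n$ with boundary values in $\pi(Y)$ have a computable Lipschitz bound. Divide $\overline D$ and $\partial D$ into finitely many closed connected semialgebraic pieces on which all these polynomials oscillate by less than $\eta$. A lift with $u\le2$ is then described by assigning charts to the pieces, compatibly on overlaps. So $n$-closedness is first-order too.

For existence, take a smooth strictly p.s.h. exhaustion $u_0$ of $Y_\Omega$ with $u_0\le-1$ on $\iota(K)$. Let $Y\subset Y_\Omega$ be a finite union of rational charts that includes those of $\iota(\Omega)$ and covers $\{u_0\le5\}$. Let $\chi$ be smooth and nondecreasing, with $\chi(t)=t$ for $t\le3.5$ and $\chi(t)=4$ for $t\ge4.5$.

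Split $4-\chi(u_0)$ by a partition of unity, divide the $j$th part by $(r_j^2-|z-z_j|^2)^3$, and approximate in $C^2$ by rational polynomials. This gives a function (2) as close to $\chi(u_0)$ in $C^2$ as we please. It satisfies ii and iii for small $\eta$.

A disk with boundary lift in $\{u\le2\}$ lifts to $Y_\Omega$ by Theorem 3. The maximum principle puts it in $\{u_0\le2.1\}\subset\{u<3\}$, and then in $\{u\le2\}$. The statement about paths is Theorem 3.i. ■

## 4 Shortening an analytic function

Fix a model, with its data $Y,u,S,\eta$. A *unit function* is a continuous $f:\overline H\to\mathbb C^N$, analytic in $H$, with $|f|\le1$. A function is *symmetric* if $f(-\bar\zeta)=\overline{f(\zeta)}$.

### 4.1 Background

For measurable $b:H\to\mathbb C^N$ put
$$\|b\|_*=\sup_H y|b|+\sup_I\frac1{|I|}\int_{Q(I)}|b|\,dA .$$

**Lemma 3** *If $\|b\|_*<\infty$, the equation $\bar\partial v=b$ has a continuous solution on $H$ with $|v|\le C\|b\|_*$. If $b$ has a real period, $v$ can be given the same period.*

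**Proof.** Suppose first that $b$ has compact support and $\|b\|_*=1$. Jones's formula is
$$v(\zeta)=\frac1\pi\int\frac{b(t)}{\zeta-t}\,\frac{t-\bar t}{\zeta-\bar t}\,e^{F_t(t)-F_t(\zeta)}dA(t),\qquad F_t(\zeta)=\int_{\Im s\le\Im t}\frac{i|b(s)|}{\zeta-\bar s}\,dA(s).$$
Put $k(s)=|b(s)|\,\Im s/|\zeta-\bar s|^2$. Then $\Re F_t(\zeta)\ge\int_{\Im s\le\Im t}k$, and the Carleson bound gives $\Re F_t(t)\le C$.

The region $|t-\zeta|<y/2$ contributes at most $C$, by the pointwise bound on $b$. Elsewhere $|\zeta-\bar t|\le5|\zeta-t|$, so the contribution is at most
$$C\int k(t)\exp\Big(-\int_{\Im s\le\Im t}k\Big)dA(t)\le C.$$
Exhaustion and Montel's theorem handle general $b$. A limit of averages of translates gives a periodic solution. ■

**Lemma 4** *From rational $\mu,\epsilon\in(0,1)$ one can compute $n$ with the following property. Let $\rho:\mathbb R\to[0,1]$ be $1$-periodic and $1$-Lipschitz. Let $g$ be $1$-periodic and analytic on $G=\{y>\rho(x)\}$, with $|g|\le2$.*

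*Then there are a polynomial $p$ of degree at most $n$ and a conformal map $\Phi$ of $\overline H$ onto the region on and above a graph lying in $\{0<y-\rho(x)<\mu\}$, such that $\Phi(\zeta+1)=\Phi(\zeta)+1$, $\Re\Phi$ is increasing on $\mathbb R$, and*
$$|p(e(\zeta))-g(\Phi(\zeta))|\le\epsilon,\qquad|\Re\Phi(x)-x|^3\le3(\mu+\max\rho)^2 .$$
*If $\rho$ is even and $g$ is symmetric, then $p$ has real coefficients and $\Re\Phi$ fixes $0$ and $\frac12$.*

**Proof.** The domain $e(G)\cup\{0\}$ is starlike. Its Riemann map gives a conformal map $\Psi:H\to G$ that commutes with translation by $1$ and has $\Re\Psi'>0$. Normalize it so that $\Re(\Psi(\zeta)-\zeta)\to0$ at $i\infty$.

The positive harmonic function $q=\Im\Psi^{-1}$ is at least $y-1$, and $|\nabla\log q|\le4/(y-\rho(x))$. Integrating down from $y=2$ gives $q\ge(\mu/2)^4$ wherever $y-\rho(x)\ge\mu$. Put $c=\mu^4/32$ and $\Phi(\zeta)=\Psi(\zeta+ic)$. As a function of $e(\zeta)$, the map $g\circ\Phi$ is analytic and bounded by $2$ in the disk of radius $e^{2\pi c}$. Let $p$ be a Taylor polynomial.

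The periodic function $\psi(x)=\Re\Phi(x)-x$ has mean zero and $\psi'>-1$. Hence $\frac13\|\psi\|^3\le\int_0^1\psi^2$. By Parseval's identity for conjugate functions, this integral is at most $(\mu+\max\rho)^2$. The construction respects symmetry. ■

### 4.2 Trees of intervals

Let $0<\lambda\le\frac1{100}$ be rational. A *$\lambda$-tree* $T$ is a finite rooted tree of compact intervals of the following kind. A node $J=[c-r,c+r]$ that is not a leaf has two closed *gaps* of length $\lambda|J|$, centered at $c\pm t$ for some $t\in[0.3r,0.4r]$. Its three children are the closures of the remaining pieces. The two intervals of length $\lambda|J_0|$ adjoining the root $J_0$ count as further gaps of $J_0$.

Each child of $J$ has length between $|J|/4$ and $|J|/2$. Each endpoint of $J$ adjoins a gap of length at least $\lambda|J|$.

Let $\Lambda(T)$ be the union of the rectangles $I\times[0,\lambda|J|/4]$, where $I$ is a gap of $J$, or $I=J$ is a leaf. For a node $J$ and a discrete set $V\subset\mathbb R$, put
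$$\mathcal R(J)=J\times\Big[\frac{\lambda|J|}{16},\frac{\lambda|J|}4\Big],\qquad\rho_V(x)=\frac\lambda{20}\operatorname{dist}(x,V),\qquad G_V=\{y>\rho_V(x)\}.$$

The next lemma replaces a tree of any depth by one of computable depth, and keeps a copy of one chosen node.

**Lemma 5** *From $N,S,\lambda$ and a rational $\delta\in(0,\eta/10]$ one can compute $\mu\in(0,\lambda/5]$ with the following property. Let $f$ be a unit function and $T$ a $\lambda$-tree with root $J_0$ and a marked node $J_*$. Let $\hat f$ be a lift of $f$ on $\Lambda(T)$ with $u\le1$.*

*Then there are a $\lambda$-tree $T'$ with root $J_0$, a node $J_*'$ of $T'$, and a $C^1$ map $\varphi:H\to\mathbb C^N$ with $|\varphi|\le1$, satisfying i–iv below. Here $V$ is the set of endpoints of the nodes of $T'$, and $A$ is the increasing real affine map with $A(J_*')=J_*$.*

*i. $\varphi=f$ where $\operatorname{dist}(\zeta,J_0)\ge\lambda|J_0|/4$. Also $|\varphi-f|\le\delta$ for $y\ge\lambda|J_0|/16$, and $|\varphi-f\circ A|\le\delta$ on $\mathcal R(J_*')$.*

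*ii. $\|1_{G_V}\bar\partial\varphi\|_*\le\delta$.*

*iii. $\varphi$ has a lift $\hat\varphi$ on $G_V\cap\Lambda(T')$ with $u\le1.1$. It equals $\hat f$ where $\operatorname{dist}(\zeta,J_0)\ge\lambda|J_0|/4$, and equals $\hat f\circ A$ at the two upper corners of $\mathcal R(J_*')$.*

*iv. $\Lambda(T')$ contains all points with $\operatorname{dist}(x,J_0)\le\lambda|J_0|$ and $0\le y\le\rho_V(x)+\mu|J_0|$.*

*If $J_*$ is the leaf containing the midpoint $c$ of $J_0$, then $\hat f$ may be allowed to jump across $x=c$. In that case $J_*'$ is a leaf centered at $c$, we have $\hat\varphi=\hat f\circ A$ above its interior, and $\hat\varphi$ has no other jump. If moreover $f(c+\zeta)$ is symmetric, so is $\varphi(c+\zeta)$ near $x=0$.*

**Proof.** *Types.* For a node $J$, let $W_J$ be the image of $W=\{|\zeta|\le2,\ y\ge\lambda^2/160\}$ under the increasing affine map $[0,1]\to J$. Let $O_J$ be the union of the two rectangles of width $\lambda|J|$ and height $\lambda|J|/2$ that stand on $\mathbb R$ immediately outside $J$. If $J\ne J_0$, then $O_J\subset\Lambda(T)$.

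Let $\delta_1\le\delta/2$ be chosen below. Partition the unit functions into finitely many classes of diameter at most $\delta_1$ in the supremum norm on $W$. Truncating Taylor series in a disk coordinate gives a computable bound on the number of classes. The *type* of a node $J\ne J_0$ records:

- the class of $f$ composed with $[0,1]\to J$;
- the labels of $\hat f$ at the upper corners of $\mathcal R(J)$;
- whether $J\supset J_*$.

For each type that occurs, choose as its representative a node whose subtree has least height.

*The new tree.* We construct $T'$ together with increasing affine maps $A_J$ taking its nodes to nodes of $T$. Start with $A_{J_0}=\mathrm{id}$. Once $A_J$ is defined, pull back the gaps and children of $A_J(J)$ to get those of $J$. For a child $J'$, let $A_{J'}$ map $J'$ onto the representative of the type of $A_J(J')$.

Along a branch, the heights of the nodes $A_J(J)$ strictly decrease. So no representative repeats, and the depth of $T'$ is at most the bound $k$ on the number of types. This gives iv with $\mu=4^{-k}\lambda/5$. The nodes with $A_J(J)\supset J_*$ form a single chain, ending at a node $J_*'$ whose image is $J_*$.

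Put $f_J=f\circ A_J$ and $\hat f_J=\hat f\circ A_J$. If $J^+$ is the parent of $J$, equality of types and uniqueness of lifts give
$$|f_J-f_{J^+}|\le\delta_1\ \text{ on }W_J,\qquad\hat f_J=\hat f_{J^+}+(f_J-f_{J^+})\ \text{ on }O_J\cap W_J.\tag{3}$$

*The new function.* Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,\frac14]$ and vanishes exactly on $[\frac12,\infty)$. Put $\chi_{J_0}=1$, and $\chi_J=\chi\big(\operatorname{dist}(\zeta,J)/(\lambda|J|)\big)$ for the other nodes of $T'$. Define
$$\varphi=f+\sum_{J\ne J_0}\chi_J\,(f_J-f_{J^+}).$$
Siblings have disjoint supports, and $\chi_{J^+}=1$ on the support of $\chi_J$. So the nodes with $\chi_J(\zeta)>0$ form a chain. Call its last member $J(\zeta)$. Then $\varphi(\zeta)$ is a convex combination of $f_{J(\zeta)}(\zeta)$ and $f_{J(\zeta)^+}(\zeta)$, or equals $f(\zeta)$ if $J(\zeta)=J_0$.

On $\mathcal R(J)$ we have $\chi_J=1$, and at most two further generations contribute. The same holds for $J_0$ on $\{y\ge\lambda|J_0|/16\}$. With (3), this proves i.

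Suppose $\zeta\in G_V$ and $\frac14\lambda|J|\le\operatorname{dist}(\zeta,J)\le\frac12\lambda|J|$. Either $y\ge\lambda|J|/8$, or $x$ lies in a gap adjoining $J$ and $\operatorname{dist}(x,V)\ge\lambda|J|/8$. In both cases $\zeta\in W_J$. Hence on $G_V$,
$$|\bar\partial\varphi|\le\sum_J\frac{C\delta_1}{\lambda|J|}1_{W_J},$$
and at each point only one term is needed.

The total length of a node $J$ and all its descendants is at most $|J|/\lambda$, since each generation loses its gaps. If $W_J$ meets $Q(I)$, then $|J|\le160\lambda^{-2}|I|$ and $J$ lies within $C\lambda^{-2}|I|$ of $I$. Summing below the maximal such nodes gives
$$\|1_{G_V}\bar\partial\varphi\|_*\le C\lambda^{-4}\delta_1 .$$
This bound does not depend on the depth. Choose $\delta_1$ so that ii holds.

*The lift.* Let $\zeta\in G_V\cap\Lambda(T')$ lie in a rectangle belonging to the node $J_1$, and put $J=J(\zeta)$. Since $\chi_{J_1}(\zeta)=1$, either $J=J_1$, or $J$ is a descendant of $J_1$ and $\zeta\in O_J$. In both cases $\hat f_J(\zeta)$ is defined, and $|\varphi-f_J|\le\delta_1$ at $\zeta$. Set
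$$\hat\varphi(\zeta)=\hat f_J(\zeta)+(\varphi(\zeta)-f_J(\zeta)).$$
The node $J(\zeta)$ changes from $J$ to $J^+$ only where $\operatorname{dist}(\zeta,J)=\lambda|J|/2$. In $G_V\cap\Lambda(T')$ such points lie in $O_J\cap W_J$, where the two formulas agree by (3). So $\hat\varphi$ is continuous. At the upper corners of $\mathcal R(J)$ we have $J(\zeta)=J$ and $\chi_J=1$. This proves iii.

For the last assertions, note that all ancestors of the central leaf are centered at $c$. Hence so are all ancestors of $J_*'$, and their maps $A_J$ are dilations about $c$. Only these nodes contribute near $x=c$. The rectangle above $J_*$ is used only for the leaf $J_*'$. ■

### 4.3 Functions of any degree lift over most intervals

Let $f$ be a unit function, $E$ a compact interval, and $\hat f$ a lift of $f|_E$ with $u\le0$. Call an interval $I$ *good* if $I\subset E$ and $\hat f|_I$ extends to a lift on $Q(I)$ with $u\le1$.

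Subintervals of good intervals are good. All sufficiently short subintervals of $E$ are good, by uniform continuity. The extensions agree where they overlap, by uniqueness along vertical segments, and we call them all $\hat f$.

**Theorem 4** *From $N,S,\eta$ one can compute integers $L\ge100$ and $n$ with the following property. If the model is $n$-closed, then for all $f,E,\hat f$ as above and every interval $I\subset E$,*
$$\big|\{x\in I:\ [x-L^{-2}|I|,\ x+L^{-2}|I|]\text{ is good}\}\big|\ge\tfrac34|I|.\tag{4}$$

Put $\lambda=L^{-3}$. We first note how (4) produces trees. If it holds for the two intervals $c\pm[0.3r,0.4r]$, then for some $t\in[0.3r,0.4r]$ both intervals of length $2\lambda r$ centered at $c\pm t$ are good. So $[c-r,c+r]$ can be split with good gaps.

**Proof.** Fix an integer $M\ge3$ with $4e^{-2\pi(M-1)}\le\eta/20$. Then fix a rational $\delta\in(0,\eta/10]$ so small that the bound $CM\delta$ for $v$ in Step 2 is at most $\eta/20$. Neither number depends on $L$.

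Inequality (4) holds for very short intervals. It suffices to prove it for $|I|=s$, assuming it for all lengths at most $s/2$. Put $h=\lambda s$ and $y_0=\lambda h/40$.

*Step 1. There are few different columns.* Put $\ell=\lceil\log_2(Ms/y_0)\rceil=\lceil\log_2(40ML^6)\rceil$. For $x\in I$ and $0\le k\le\ell$, consider
$$F_k^x(t)=f(x+2^ky_0t)\quad\text{on}\quad P=\{|\Re t|\le\tfrac1{10}\Im t,\ 1\le\Im t\le2\}.$$
By the mean value inequality, $\|F^x_{k+1}-F^x_k\|_P^2$ is at most $C$ times the integral of $|f'|^2$ over $x+2^ky_0([-1,1]\times[\frac12,5])$. Every unit function satisfies $\int_{Q(I')}|f'|^2y\,dA\le C|I'|$ for all intervals $I'$ [G, Ch. VI]. Integration in $x$ therefore gives
$$\int_I\sum_{k<\ell}\|F^x_{k+1}-F^x_k\|_P^2\,dx\le CMs .$$
So, outside a set of measure $s/100$, the sequence $(F_k^x)$ has total variation at most $C\sqrt{M\ell}$. Call these $x$ *typical*.

Fix a finite $\delta/4$-net for the restrictions of unit functions to $P$. For typical $x$, track $F_k^x$ by net elements, changing to a nearest element only when the error exceeds $\delta/2$. There are at most $C\sqrt{M\ell}/\delta$ changes. Hence there are at most $(C_1\ell)^{C_1\sqrt\ell}$ tracking sequences, with $C_1$ computable from $N,M,\delta$.

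If $x$ is typical and $[x-h,x+h]$ is good, define its *column* to be its tracking sequence together with the label of $\hat f(x+ih)$. Since $\ell=O(\log L)$, we can compute an $L\ge100$ for which there are at most $L/100$ columns.

Divide $I$ into $L$ equal subintervals. By the inductive assumption, in each of them the $x$ with $[x-h,x+h]$ good fill at least three quarters of the length. So at least $0.98L$ subintervals contain a point that has a column. Choose one such point in each, and discard the first two and the last two points with each column. At least $0.94L$ subintervals remain.

Each remaining subinterval lies between two points $x_1<x_2$ with the same column, at distance at least $s/L$ from both. Fix such a pair, and put $d=x_2-x_1$ and $J_0=[x_1+h,x_2-h]$. Then $d/2\le|J_0|\le d\le s$, and
$$|f(\zeta+d)-f(\zeta)|\le\delta\quad\text{for}\quad|x-x_1|\le y/10,\ \ y_0\le y\le Md.\tag{5}$$

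*Step 2. Closing up to a disk.* By the inductive assumption there is a $\lambda$-tree $T$ with root $J_0$ whose gaps and leaves are good. Its two outer gaps are good because $\lambda|J_0|\le h$. Mark any node $J_*$ and apply Lemma 5, obtaining $\varphi$, $V$ and $\mu$. Put $\rho=\rho_{V+d\mathbb Z}$ and $G=G_{V+d\mathbb Z}$.

Let $\omega_0$ be a fixed smooth nondecreasing function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\nu(y)=yd/(10(y+d))$ and $\omega=\omega_0((x-x_1)/\nu(y))$. Define a $d$-periodic $C^1$ function by
$$\psi(\zeta)=\omega\,\varphi(\zeta)+(1-\omega)\,\varphi(\zeta+d),\qquad|x-x_1|\le d/2 .$$
On the seam $|x-x_1|\le\nu(y)$, Lemma 5.i gives $\varphi=f$ at both $\zeta$ and $\zeta+d$. Points of $G$ on the seam have $y\ge y_0$. So (5) gives $|\psi-\varphi|\le\delta$ on $G\cap\{x_1\le x\le x_2,\ y\le Md\}$.

The seam contributes at most $C\delta/\nu(y)$ to $|\bar\partial\psi|$, on a set of width $2\nu(y)$ in each period. Below height $Md$, its integral over a square $Q(I')$ of side $t$ is at most
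$$C\delta(1+t/d)\min(t,Md)\le CM\delta t.$$
Also $y/\nu(y)\le20M$ there. Together with Lemma 5.ii, this gives
$$\|1_{G\cap\{y<Md\}}\bar\partial\psi\|_*\le CM\delta .$$
By Lemma 3 there is a $d$-periodic $v$ with $|v|\le CM\delta\le\eta/20$ such that $\psi-v$ is analytic on $G\cap\{y<Md\}$.

Expand $\psi-v$ in powers of $e(\zeta/d)$ on $d/2<y<Md$. The sum of the negative powers converges for all $y<Md$, and it is at most $4e^{-2\pi(M-1)}$ for $y\le d$. Subtracting it gives a $d$-periodic function $g$, analytic on all of $G$, with $|g|\le2$ and
$$|g-\psi|\le\eta/10\quad\text{on }G\cap\{y\le d\}.\tag{6}$$

Consider the collar $0<y-\rho(x)<\mu d/2$. For $x_1\le x\le x_2$, the map $\varphi$ has a lift there: use Lemma 5.iii and iv near $J_0$, and $\hat f$ over the rest of the two good intervals $[x_j-h,x_j+h]$. Adding $g-\varphi$ gives a lift of $g$. Since $x_1$ and $x_2$ have the same column,
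$$\hat f(\zeta+d)=\hat f(\zeta)+(f(\zeta+d)-f(\zeta))\qquad(\zeta=x_1+iy,\ y_0\le y\le h).$$
So the lift of $g$ extends periodically to the whole collar, with $u\le1.2$.

Rescale by $d$ and apply Lemma 4 with $\mu/2$ and $\eta/10$. Let $n$ be the resulting degree bound. It depends only on $N,S,\eta$. The polynomial has a boundary lift with $u\le2$, so it lifts on $\overline D$ by $n$-closedness. Perturbing back, we extend the lift of $g$ from the collar to all of $G$, with $u\le2.1$.

*Step 3. Lifting $f$.* The rectangle $\mathcal R(J_*')$ lies in $G$, and $|g-f\circ A|\le\eta$ on it. So $f$ has a lift on $\mathcal R(J_*)$ with $u<3$. The vertical segments below the upper corners of $\mathcal R(J_*')$ lie in $G\cap\Lambda(T')$. By uniqueness along these segments and Lemma 5.iii, the new lift agrees with $\hat f$ at the upper corners of $\mathcal R(J_*)$, and hence on its vertical sides.

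This holds for every node, since the mark was arbitrary. We now show, from the leaves upward, that $\hat f$ extends over $J\times[0,\lambda|J|/4]$ with $u<3$. For a leaf this is known. For another node $J$, its children and gaps supply a lift on $J\times[0,\lambda|J|/16]$. This agrees with the lift on $\mathcal R(J)$ at a lower corner, hence along the common edge, and the two join.

Finally take $J_*=J_0$. By Lemma 5.i and (6), $|g-f|\le\eta$ on $J_0\times[\lambda|J_0|/16,|J_0|]$. So the extension continues over the whole square $Q(J_0)$, with $u<3$.

*Step 4. Recovering the bound $u\le1$.* We have lifted $f$ itself. Thus $u\circ\hat f$ is subharmonic in $Q(J_0)$, less than $3$ there, and at most $0$ on $J_0$.

Let $x$ be a point of a remaining subinterval from Step 1. The half disk of radius $\Delta=s/(2L)$ about $x$ lies in the corresponding square $Q(J_0)$. Comparison with the harmonic measure of its semicircle gives
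$$u(\hat f(\zeta))\le3\cdot\frac4\pi\arctan\frac{|\zeta-x|}\Delta\le\frac{4|\zeta-x|}\Delta .$$
On the square over $[x-L^{-2}s,x+L^{-2}s]$ this is at most $24/L<1$. So that interval is good, and these $x$ have measure at least $0.94s$. ■

Step 4 is the reason that errors do not accumulate over the unboundedly many scales of $f$. The modified functions serve only to prove that a lift exists. The bound on the lift then comes from the original boundary values.

## 5 The algorithm

It is enough to prove Theorem 1 for $RA_N$. For $f\in A_N$ put $f^\#(w)=\overline{f(\bar w)}$. Then $F=(\frac{f+f^\#}2,\frac{f-f^\#}{2i})$ lies in $RA_{2N}$, $\|F\|\le\|f\|$, and $f=F_1+iF_2$. If $(P_1,P_2)$ $\epsilon/2$-follows $F$, then $P_1+iP_2$ $\epsilon$-follows $f$.

We identify $f\in RA_N$ with the symmetric $1$-periodic function $f\circ e$ on $\overline H$.

### 5.1 Reduction to finitely many patterns

Choose a perfect cube $m$ such that $\beta=3m^{-2/3}$ satisfies $2\pi(\beta+1/m)<\epsilon$. Put
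$$x_j=\frac{2j-1}{4m},\qquad E_j=\Big[x_j-\frac1m,\ x_j+\frac1m\Big].$$
Fix a finite cover of the closed unit ball of $\mathbb C^N$ by closed rational balls of radius $\epsilon/4$.

A *pattern* is a sequence $K_1,\dots,K_m$ of nonempty unions of these balls. Let $\Omega_j$ be the union of the concentric open balls of radius $\epsilon/2$. We use two terms.

- A function $f\in RA_N$ *fits* the pattern if $\|f\|\le1$ and $f(E_j)\subset K_j$ for all $j$.
- A real polynomial $P$ *serves* the pattern if for each $x\in[0,\frac12]$ there is a $j$ with $|x-x_j|\le\beta$ and $P(e(x))\in\Omega_j$.

Every $f$ in the unit ball of $RA_N$ fits the pattern in which $K_j$ consists of the balls meeting $f(E_j)$. Any polynomial serving that pattern $\epsilon$-follows $f$. There are finitely many patterns. So it suffices, for each one, either to find a polynomial that serves it or to prove that nothing fits it.

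### 5.2 A finite test

Let $Y_j$ be models for $(K_j,\Omega_j)$. A *chain of degree $n$* consists of:

- a real polynomial $p$ of degree at most $n$;
- points $0=s_0<\dots<s_m=\frac12$ with $[s_{j-1},s_j]\subset[x_j-\beta,x_j+\beta]$;
- for each $j$, a lift of $p\circ e$ on $[s_{j-1},s_j]$ to $\{u_j\le2\}\subset Y_j$, with both ends in $\iota_j(\Omega_j)$.

The existence of a chain of degree $n$ is decidable, by the argument of Proposition 2.

**Proposition 3** *From the models one can compute $n$ with the following property. If they are all $n$-closed and some $f$ fits the pattern, then there is a chain of degree $n$.*

**Proof.** Use the smallest $\eta$ and largest $S$ among the models to obtain $L$ and $\lambda$ from Theorem 4. Take $n$ at least as large as that theorem requires. It then applies to the lift $\iota_j\circ f$ on $E_j$. On the mirror image of $E_j$ we use the complex conjugate model.

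For each $j$ choose a good interval of length $L^{-2}/(2m)$ centered within $1/(8m)$ of $x_j$. Extend this choice by reflection and periodicity. The closures of the complementary intervals will be roots of trees. Their lengths lie between $1/(5m)$ and $1/m$, and they are separated by at least $2\lambda/m$. Let $0=c_0<\dots<c_m=\frac12$ be their midpoints in $[0,\frac12]$. Then $[c_{j-1},c_j]\subset E_j$, and over this interval we use $Y_j$.

Split each root repeatedly with good gaps. This is possible because each interval $c\pm[0.3r,0.4r]$ used in a splitting lies on one side of the root's midpoint. Stop when the noncentral leaves are good and $f$ oscillates by less than $\eta/10$ on the square over the central leaf. On the two halves of that square, lift $f$ by the maps $\iota$ of the respective models.

Mark the central leaves. Apply Lemma 5 to the roots centered at $c_0,\dots,c_m$, in the disjoint union of the models and their conjugates, with $\delta=\eta/(Cm)$. The changes to $f$ have disjoint supports. Make them on $0\le x\le\frac12$, and extend the function and the vertex set $V$ by reflection and periodicity. By the last sentence of Lemma 5, the resulting symmetric function $\varphi$ is $C^1$.

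By Lemma 3 and symmetrization, there is a symmetric periodic analytic $g$ on $G_V$ with $|g-\varphi|\le\eta/10$. On the collar $0<y-\rho_V(x)<\mu/(5m)$, the map $\varphi$ lifts to $Y_j$ over $c_{j-1}\le x\le c_j$, with $u_j\le1.1$. On the two bounding vertical lines this lift is $\iota_j\circ\varphi$, and $\varphi$ is within $\eta/10$ of $K_j$.

Apply Lemma 4 to this collar with error $\eta/10$, increasing $n$ if necessary. Define $s_j$ by $\Re\Phi(s_j)=c_j$. The collar lies below height $1/m$, so $|s_j-c_j|\le2m^{-2/3}$. The real polynomial $p$ given by that lemma, with the perturbed lifts, is a chain. ■

### 5.3 Derivation of the main result

For each pattern, run the following two searches alternately until one stops.

**A1.** Enumerate the polynomials with rational coefficients. If one serves the pattern, add it to the list and stop.

**A2.** Enumerate the $m$-tuples of models for the pairs $(K_j,\Omega_j)$. For each tuple compute the integer $n$ of Proposition 3. If all its models are $n$-closed and there is no chain of degree $n$, reject the pattern and stop.

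Each individual test is decidable by Tarski's theorem.

**Proof of Theorem 1.** By Proposition 3, no function fits a rejected pattern. In view of Subsection 5.1, it remains only to show that one of the searches stops.

The second search eventually reaches the models supplied by Proposition 2, which are $n$-closed for every $n$. If they admit no chain of degree $n$, that search stops.

Otherwise take such a chain. Each path $p\circ e|_{[s_{j-1},s_j]}$ is realizable for $\Omega_j$. So there is an $r>0$ such that, for every $\epsilon'>0$ and each $j$, some $\epsilon'$-correction $h_j$ on the arc $e([s_{j-1},s_j])$ keeps $p+h_j$ at distance at least $r$ from $\mathbb C^N\setminus\Omega_j$ on that arc. Take $\epsilon'<r/(4m)$ and put
$$P=p+\sum_{j=1}^m(h_j+h_j^\#)\in RA_N .$$
On the $j$th arc, every term of the sum except $h_j$ is smaller than $\epsilon'$. Hence $P$ maps that arc into $\Omega_j$. A sufficiently close polynomial with rational coefficients does the same, so it serves the pattern, and the first search stops. ■

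The models of Proposition 2 are found by search, and we have no estimate of their size. This is why the proof gives computability without a useful bound. The true growth of the necessary degree, beyond Proposition 1, remains open.

## 6 References

[BB] S. Boyd and C. Barratt. *Linear Controller Design: Limits of Performance.* Prentice-Hall, 1991.

[BPS] Y. Bar-Hillel, M. Perles, and E. Shamir. On formal properties of simple phrase structure grammars. Z. Phonetik Sprachwiss. Kommunikationsforsch. 14 (1961), 143–172.

[FG] F. Forstnerič and J. Globevnik. Discs in pseudoconvex domains. Comment. Math. Helv. 67 (1992), 129–145.

[G] J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

[HH] J. W. Helton and R. Howe. A bang-bang theorem for optimization over spaces of analytic functions. J. Approx. Theory 47 (1986), 101–121.

[HM] J. W. Helton and D. E. Marshall. Frequency domain design and analytic selections. Indiana Univ. Math. J. 39 (1990), 157–184.

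[HMW] J. W. Helton, O. Merino, and T. E. Walker. Algorithms for optimizing over analytic functions. Indiana Univ. Math. J. 42 (1993), 839–874.

[Ho] I. Horowitz. *Synthesis of Feedback Systems.* Academic Press, 1963.

[J] P. W. Jones. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. Acta Math. 150 (1983), 137–152.

[Jö] B. Jöricke. Envelopes of holomorphy and holomorphic discs. Invent. Math. 178 (2009), 73–118.

[LP] F. Lárusson and E. A. Poletsky. Plurisubharmonic subextensions as envelopes of disc functionals. Michigan Math. J. 62 (2013), 551–565.

[N] Z. Nehari. On bounded bilinear forms. Ann. of Math. 65 (1957), 153–162.

[O] K. Oka. Sur les fonctions analytiques de plusieurs variables IX. Domaines finis sans point critique intérieur. Japan. J. Math. 23 (1953), 97–155.

[P] E. A. Poletsky. Holomorphic currents. Indiana Univ. Math. J. 42 (1993), 85–144.

[Po] E. Porten. Polynomial hulls and analytic discs. Proc. Amer. Math. Soc. 145 (2017), 4443–4448.

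[T] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

[V] A. E. Vityaev. Uniqueness of solutions of a $H^\infty$ optimization problem and complex geometric convexity. J. Geom. Anal. 9 (1999).

[W] M. A. Whittlesey. Polynomial hulls and $H^\infty$ control for a hypoconvex constraint, arXiv:math/0001039; Polynomial hulls and an optimization problem, arXiv:math/0407023.
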